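# Bifidelity with a Physics-Informed Nugget: A Nearly Optimal Nonintrusive Method for Stable Parametric Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The bifidelity method combines a few high-fidelity snapshots with weights taken from a low-fidelity model. We show that, for a diffusion problem with two parameters, its error stays at the order of the low-fidelity error however many snapshots are used. We remove this floor by adding a *physics-informed nugget* to a Gramian of low-fidelity features. We assume that full-state snapshots are available, and that the discrepancy between the models solves a uniformly stable linear equation that is affine in known features of the parameter and the low-fidelity solution. The method never uses the operators of this equation.

We prove that the resulting Kriging standard deviation bounds the error up to a stability constant, and that greedy sampling inherits algebraic and exponential rates from the Kolmogorov widths of an explicit set. For affine problems with $p$ parameters, these are the rates of the intrusive reduced basis method, with $O(p)$ times as many runs. If any deterministic nonintrusive method reaches accuracy $\tau$ with $m$ runs on a fixed operator-norm neighborhood of the model, the new method reaches $O(\tau)$ with $O(m\log\log(1/\tau))$ runs. The convergence and optimality results extend to features that are Lipschitz in the unknown solution, provided the low-fidelity defect is below a fixed threshold.

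## 1 Introduction

Kriging predicts a field from sparse observations once a mean and a covariance have been specified, and CoKriging [1] does so with data of several fidelities. Physics-informed Kriging (PhIK) [2] takes the mean and covariance from an ensemble of simulations. Its prediction is an affine combination of the simulations, so it inherits the linear physical constraints that they share.

To make the ensemble affordable, Yang, Zhu and Li [3] generate it with the bifidelity method of [4, 5]. They bound the resulting change in the prediction in terms of the uniform bifidelity error, which they do not estimate. This error is small in two of their examples and large in the third. The question behind their method therefore remains: how accurately can a parametric model be reproduced from a cheap model and $n$ runs of a black-box solver, and which method achieves this accuracy?

Four lines of work give partial answers.

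- (a) Bifidelity error bounds [4, 6, 7] contain a model-mismatch term that need not vanish as $n$ grows.
- (b) The greedy reduced basis method inherits the decay rates of the Kolmogorov widths of the solution set [8, 9]. It needs the high-fidelity operators, both for Galerkin projection and for error estimation.
- (c) Polynomial and multilevel collocation [10, 11] are nonintrusive. Their rates come from smoothness in the parameter and can be much slower than the decay of the widths [12].
- (d) Operator inference [13] and minimal rational interpolation [14] exploit the form of the equation without using its operators. The latter treats one scalar parameter.

To our knowledge, no method that sees only solutions was known to attain the rates in (b) for general affine problems with several parameters.

In this work, we give such a method. Its starting point is the constraint-preservation property in [2, 3]. A parametric equation changes from sample to sample, so it is not itself a shared constraint. It becomes one when each snapshot is stored together with its products with the parameters. Under the stability assumption of Section 2.2, this leads to a computable error bound (Theorem 2.1), convergence with no low-fidelity floor (Theorem 2.2), and a nearly matching lower bound for deterministic nonintrusive methods (Theorem 2.4). Theorem 2.5 treats nonlinear equations whose low-fidelity defect is small. Section 3 shows that fixed weight functions can require exponentially more runs, and that the original bifidelity method can stall.

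Several ingredients come from elsewhere. Products of parameters and states appear in operator inference and in the fundamental lemma for linear parameter-varying systems [15], which is an exact finite-dimensional relative of Theorem 2.1. For one parameter, our nugget is, after a change of variables, the quadratic form minimized in [14] under a different normalization. Lemma A.1 is due to [9], and the lower bound uses the standard indistinguishability argument of optimal recovery [16]. The key step here is that a quantity computed from snapshots alone is *equivalent* to a distance to the span of lifted snapshots. Both convergence and optimality follow from this equivalence.

## 2 Methodology

We first recall the bifidelity method and state the physical assumption. We then present the new method and its error estimates. Hilbert spaces are real, and $\otimes$ denotes their Hilbert tensor product.

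### 2.1 Bifidelity framework

Let $Z$ be a set of parameters, for example the Monte Carlo sample used in PhIK. Let $u_H(z)$ and $u_L(z)$ be the high- and low-fidelity solutions, regarded as elements of a nonzero Hilbert space $\mathbb V$. Given nodes $z_1,\dots,z_n$, the bifidelity method [4, 5] sets

$$
u_B(z)=\sum_{k=1}^n c_k(z)u_H(z_k),\qquad c(z)=\operatorname*{argmin}_c\Big\|\sum_{k=1}^n c_ku_L(z_k)-u_L(z)\Big\|. \tag{2.1}
$$

The low-fidelity snapshots are chosen linearly independent, so $u_B(z)=Tu_L(z)$ for a linear map $T$. Formula (2.1) is Kriging in the parameter with kernel $\langle u_L(z),u_L(z')\rangle$.

The Kolmogorov widths of a bounded set $S$ are

$$
d_m(S)=\inf_{\dim U\le m}\ \sup_{x\in S}\operatorname{dist}(x,U),\qquad m\ge0,
$$

where $U$ ranges over linear subspaces.

### 2.2 Physical constraint on the discrepancy

As in CoKriging, we model the discrepancy $e=u_H-u_L$. We are given feature maps $\theta:Z\to\mathbb P$ and $\phi:Z\to\mathbb F$ into Hilbert spaces. They can be evaluated without a high-fidelity run, and they satisfy

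$$
\|\theta(z)\|\le1,\qquad \|\phi(z)\|\le\varepsilon
$$

for some $\varepsilon>0$. Define the *lifted snapshot*

$$
w(z)=\big(e(z),\ \theta(z)\otimes e(z),\ \phi(z)\big)\in\mathbb X:=\mathbb V\oplus(\mathbb P\otimes\mathbb V)\oplus\mathbb F .
$$

**Assumption A.** *There are a Hilbert space $\mathbb Y$, a linear operator $\mathcal L:\mathbb X\to\mathbb Y$ with $\|\mathcal L\|\le1$, and a constant $\kappa\ge1$ such that, for every $z\in Z$:*

1. *$\mathcal Lw(z)=0$;*
2. *the operator $A(z)v:=\mathcal L(v,\theta(z)\otimes v,0)$ is invertible, with $\|A(z)^{-1}\|\le\kappa$.*

For $\mathbb P=\mathbb R^p$, the first condition reads

$$
\Big(A_0+\sum_{j=1}^p\theta_j(z)A_j\Big)e(z)=B\phi(z), \tag{2.2}
$$

where the operators $A_j$ and $B$ are unknown. The bound $\|\mathcal L\|\le1$ is a normalization. Assumption A implies

$$
\|e(z)\|\le\kappa\varepsilon,\qquad \|w(z)\|\le2\kappa\varepsilon. \tag{2.3}
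$$

Every uniformly stable affine problem $A_H(z)u_H=f_H$ fits this setting with $u_L=0$ and constant $\phi$. Suppose we also have a stable affine model $A_L(z)u_L=f_L$ whose operators and source differ from these by $O(\varepsilon)$. Then

$$
A_He=(f_H-f_L)-(A_H-A_L)u_L,
$$

and we take $\phi$ proportional to $\varepsilon(1,u_L,\theta\otimes u_L)$. Coarse meshes are treated in Section 3.2.

### 2.3 Bifidelity with a physics-informed nugget

#### 2.3.1 Algorithm

Write $e_k,\theta_k,\phi_k,w_k$ for the values at the node $z_k$. For a new parameter $z$, choose any minimizer $c(z)$ of

$$
J(c)=\Big\|\sum_{k=1}^nc_k\phi_k-\phi(z)\Big\|^2+\Big\|\sum_{k=1}^nc_k\big(\theta_k-\theta(z)\big)\otimes e_k\Big\|^2, \tag{2.4}
$$

and set

$$
\hat u_n(z)=u_L(z)+\sum_{k=1}^nc_k(z)e_k,\qquad \hat s_n^2(z)=J(c(z)). \tag{2.5}
$$

The first term of (2.4) is the criterion in (2.1), applied to $\phi$. The second is the nugget. To write (2.4) in matrix form, let

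$$
W_{kl}=\langle\phi_k,\phi_l\rangle,\qquad b_k=\langle\phi_k,\phi(z)\rangle,\qquad 
G_{kl}=\langle\theta_k-\theta(z),\theta_l-\theta(z)\rangle\,\langle e_k,e_l\rangle .
$$

We obtain the Kriging formulas

$$
c=(\mathbf W+\mathbf G)^\dagger b,\qquad \hat s_n^2=\|\phi(z)\|^2-b^\top(\mathbf W+\mathbf G)^\dagger b .
$$

Thus $\mathbf G$ plays the role of a noise covariance that depends on the prediction point.

**Algorithm 1.** Start with $n=0$ and repeat the following steps.

1. Evaluate $\hat s_n$ on $Z$, and stop if it vanishes identically.
2. Choose $z_{n+1}$ with $\hat s_n(z_{n+1})\ge\frac12\sup_Z\hat s_n$.
3. Run the high-fidelity solver at $z_{n+1}$, and increase $n$ by one.

The algorithm uses neither $\mathcal L$ nor $\kappa$. Given the inner products, the weights cost $O(n^3)$ operations per parameter value. The theorems below count only high-fidelity runs.

#### 2.3.2 Error estimate

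We introduce the quantities

$$
\rho_n(z)=\operatorname{dist}\big(w(z),\operatorname{span}\{w_1,\dots,w_n\}\big),\qquad 
E_n=\sup_{z\in Z}\|u_H(z)-\hat u_n(z)\|,
$$

and abbreviate $d_m=d_m(w(Z))$. The error $E_n$ is the counterpart of the quantity $\delta_1$ in [3]. The distance $\rho_n(z)$ involves the unknown solution at $z$. The first theorem shows that the snapshots nevertheless determine it up to a factor $O(\kappa)$.

**Theorem 2.1.** *Under Assumption A, for any nodes and any $z\in Z$,*

$$
\|u_H(z)-\hat u_n(z)\|\le\kappa\,\hat s_n(z),\qquad \frac{\hat s_n(z)}{\sqrt2}\le\rho_n(z)\le\frac52\,\kappa\,\hat s_n(z). \tag{2.6}
$$

*Proof.* We omit the argument $z$. For $c\in\mathbb R^n$, put $v_c=\sum_kc_ke_k$ and

$$
R(c)=\Big(0,\ \sum_kc_k(\theta_k-\theta)\otimes e_k,\ \sum_kc_k\phi_k-\phi\Big).
$$

Then $\|R(c)\|^2=J(c)$, and

$$
\sum_kc_kw_k-w=R(c)+\big(v_c-e,\ \theta\otimes(v_c-e),\ 0\big). \tag{2.7}
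$$

The operator $\mathcal L$ annihilates the left side, so $A(z)(v_c-e)=-\mathcal LR(c)$. Hence, for every $c$,

$$
\|v_c-e\|\le\kappa\|R(c)\|,\qquad \rho_n\le(1+\sqrt2\kappa)\|R(c)\|\le\tfrac52\kappa\|R(c)\|. \tag{2.8}
$$

Taking $c=c(z)$ gives two of the three inequalities.

For the remaining one, let $c^*$ attain the distance $\rho_n$, and write $\sum_kc_k^*w_k-w=(x_0,x_1,x_2)$. By (2.7), $R(c^*)=(0,\ x_1-\theta\otimes x_0,\ x_2)$. Therefore

$$
\hat s_n^2\le\|R(c^*)\|^2\le2\|x_0\|^2+2\|x_1\|^2+\|x_2\|^2\le2\rho_n^2. \tag{2.9}
$$

∎

The next two results describe the convergence of Algorithm 1. They are proved in Appendix A.

**Theorem 2.2.** *Under Assumption A, for all integers $m,i\ge1$ and $n\ge2mi$, Algorithm 1 satisfies*

$$
E_n\le150\,\kappa^3\,d_m^{\,1-2^{-i}}d_0^{\,2^{-i}}. \tag{2.10}
$$

*Moreover, for $s,a,c>0$:*

- *if $d_m\le C_0(m+1)^{-s}$ for all $m\ge0$, then $E_n\le C_s\kappa^3C_0(n+1)^{-s}$, where $C_s$ depends only on $s$;*
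- *if $d_m\le C_0\exp(-cm^a)$ for all $m\ge0$, then $E_n\le150\kappa^3C_0\exp(-\frac c2\lfloor n/2\rfloor^a)$ for $n\ge2$.*

**Proposition 2.3.** *Let Assumption A hold.*

1. *If $\mathbb P=\mathbb R^p$, then $d_{(p+1)m+l}\le\sqrt2\,d_m(e(Z))+d_l(\phi(Z))$.*
2. *For arbitrary $\mathbb P$, suppose the widths of $\theta(Z)$, $e(Z)$ and $\phi(Z)$ are $O(m^{-s})$. Then $E_n=O(n^{-s'})$ for every $s'<s$.*
3. *If $\mathbb P=\mathbb R^p$, $\phi$ is constant, and $e(Z)$ spans an $r$-dimensional space, then Algorithm 1 is exact after at most $pr+1$ runs.*

With $u_L=0$ and constant $\phi$, the first statement gives the reduced basis rates, with $O(p)$ times as many runs. The second allows infinitely many parameters, as in random-field coefficients.

We next compare Algorithm 1 with other methods. For $0<t\le1/(3\kappa)$, let

$$
\mathcal N_t=\{\mathcal L':\|\mathcal L'-\mathcal L\|\le t\}.
$$

Each $\mathcal L'\in\mathcal N_t$ defines a high-fidelity model $u_H'=u_L+e'$ through $\mathcal L'(e',\theta\otimes e',\phi)=0$. This equation is uniquely solvable, because the corresponding operator satisfies $\|A'(z)-A(z)\|\le\sqrt2t<1/(2\kappa)$.

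A *deterministic nonintrusive method* selects nodes adaptively, observes the high-fidelity snapshots, and returns a function on $Z$. It may be nonlinear and may evaluate $u_L$, $\theta$ and $\phi$ without limit. It may even know the center $\mathcal L$ of the neighborhood.

**Theorem 2.4.** *Let Assumption A hold, and let $0<t\le1/(3\kappa)$ and $m\ge1$.*

1. *For any $m$ nodes and any $z\in Z$, some model in $\mathcal N_t$ has the same snapshots as $u_H$ and satisfies*
$$
\|u_H'(z)-u_H(z)\|\ge\tfrac t4\rho_m(z)\ge\tfrac t6\hat s_m(z).
$$
2. *Suppose a deterministic nonintrusive method uses at most $m$ runs and has uniform error at most $\tau$ for every model in $\mathcal N_t$. Then $d_m\le8\tau/t$.*
3. *If, in addition, $0<\tau\le\varepsilon/4$, then Algorithm 1 satisfies*
$$
E_n\le2400\,\kappa^3\,\tau/t\qquad\text{for } n=2m\big\lceil\log_2\log_2(\varepsilon/\tau)\big\rceil .
$$

*If $\mathbb Y=\mathbb V$, $\mathbb P=\mathbb R^p$, $\dim\mathbb V\ge m+2$, and the $A_j$ in (2.2) are symmetric, these statements remain true when $\mathcal N_t$ is restricted to models with symmetric $A_j'$.*

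*Proof.* For the first statement, we may assume $\rho_m(z)>0$. Choose a unit vector $\xi$ orthogonal to $w_1,\dots,w_m$ with $\langle\xi,w(z)\rangle=\rho_m(z)$. For a unit vector $y\in\mathbb Y$, set

$$
\mathcal L'x=\mathcal Lx+\tfrac t2\langle\xi,x\rangle y. \tag{2.11}
$$

Then $\mathcal L'w_k=0$, so the snapshots are unchanged. At $z$,

$$
A'(z)\big(e(z)-e'(z)\big)=\mathcal L'w(z)=\tfrac t2\rho_m(z)y .
$$

Since $\|A'(z)\|\le\sqrt2(1+t)\le2$, the first statement follows with (2.6).

In the symmetric case, choose $y$ orthogonal to $e_1,\dots,e_m$ and $e(z)$. Write $x_0,\dots,x_p$ and $\xi_0,\dots,\xi_p$ for the $\mathbb V$-components of $x$ and $\xi$. Add to (2.11) the term

$$
\tfrac t2\sum_{j=0}^p\langle y,x_j\rangle\xi_j .
$$

This term has operator norm at most $t/2$, vanishes at $w(z)$ and at every $w_k$, and makes each $A_j'$ symmetric. The preceding argument therefore still applies.

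For the second statement, run the method on $u_H$ and use its nodes in the first statement. For each $z$, the method asks the same queries and returns the same output on the perturbed model. Thus $2\tau\ge t\rho_m(z)/4$ for all $z$, which gives $d_m\le8\tau/t$.

Finally, $d_0\le2\kappa\varepsilon\le8\varepsilon/t$ by (2.3). Hence (2.10) yields

$$
E_{2mi}\le1200\,\kappa^3(\tau/t)(\varepsilon/\tau)^{2^{-i}}.
$$

The last factor is at most $2$ when $i=\lceil\log_2\log_2(\varepsilon/\tau)\rceil$. ∎

The lower bound is linear in $t$. So, for fixed $\kappa$, even knowing the operators to accuracy $t$ can reduce the error only to the order $t\,d_m$.

We now allow the operator to depend on the solution. Suppose that $\theta(z)=\Theta(z,e(z))$, where $\Theta:Z\times\mathbb V\to\mathbb P$ is known, $\|\Theta\|\le1$, and $\Theta$ is $\Lambda$-Lipschitz in its second argument. Then $\theta_k$ is available at the nodes, but $\theta(z)$ is unknown elsewhere.

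Let $J(c;v)$ denote (2.4) with $\Theta(z,v)$ in place of $\theta(z)$. Starting from $c^0=0$, compute

$$
v^i=\sum_kc_k^ie_k,\qquad \Delta_i=J(c^i;v^i)^{1/2},\qquad c^{i+1}\in\operatorname*{argmin}_cJ(c;v^i). \tag{2.12}
$$

Each step is a linear least-squares problem. Stop at the first $i$ with $\Delta_{i+1}\ge\frac23\Delta_i$, and return $\hat u_n=u_L+v^i$ and $\hat s_n=\Delta_i$. If this never happens, return the limits.

**Theorem 2.5.** *Let Assumption A hold with $\theta(z)=\Theta(z,e(z))$, and suppose $\kappa^2\Lambda\varepsilon\le1/10$. Then the output of (2.12) is well defined, and*

$$
\|u_H(z)-\hat u_n(z)\|\le\tfrac32\kappa\,\hat s_n(z),\qquad \tfrac1{30}\hat s_n(z)\le\rho_n(z)\le4\kappa\,\hat s_n(z). \tag{2.13}
$$

*Theorems 2.2 and 2.4 hold with different absolute constants. In the latter, we require $t\le1/(15\kappa)$, and $e'$ is the unique solution of $\mathcal L'(e',\Theta(z,e')\otimes e',\phi)=0$ with $\|e'\|\le3\kappa\varepsilon$.*

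The threshold on the low-fidelity defect $\varepsilon$ does not depend on the target accuracy. Our last estimate covers inexact high-fidelity runs. It involves no condition number of a Gramian.

**Theorem 2.6.** *Let Assumption A hold with known $\theta(z)$, and fix a budget $n$. Suppose the solver provides $\tilde e(z)$ with $\|\tilde e(z)-e(z)\|\le\delta$, where $\delta>0$. Put $\lambda=\delta\sqrt{n+1}$. Run Algorithm 1 with $\tilde e$ and with the features $(\phi(z),\lambda\mathbf 1_z)\in\mathbb F\oplus\ell^2(Z)$, which adds $\lambda^2\mathbf I$ to $\mathbf W$. Then, for $m,i\ge1$ with $2mi\le n$,*

$$
E_n\le\delta+C\kappa^3(d_m+2\lambda)^{1-2^{-i}}(d_0+2\lambda)^{2^{-i}},
$$

*where $C$ is an absolute constant.*

Theorems 2.5 and 2.6 are proved in Appendix B.

## 3 Examples

We examine three examples analytically. The first two compare the new method with existing ones, and the third checks the hypotheses of Theorem 2.5.

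### 3.1 Polynomial and rational functions

Let $Z=[-1,1]^p$, $1\le k\le p$ and $\mathbb V=\mathbb R^{k+1}$, and fix any low-fidelity model. For each set $S=\{j_1<\dots<j_k\}\subset\{1,\dots,p\}$, define the coordinates of a discrepancy by

$$
e^{(0)}=\varepsilon,\qquad e^{(i)}=\tfrac12z_{j_i}e^{(i-1)},\quad i=1,\dots,k .
$$

The matrix of this system has inverse of norm at most $2$. Assumption A holds with $\theta=z/\sqrt p$, $\phi=\varepsilon$ and $\kappa=\sqrt{p+8}$. By Proposition 2.3, Algorithm 1 is exact after at most $p(k+1)+1$ runs.

**Proposition 3.1.** *Consider approximations $g(z)+\sum_{l=1}^nc_l(z)v_l$, where the functions $g$ and $c_l$ do not depend on $S$, while the vectors $v_l$ may. If the uniform error is at most $2^{-k-1}\varepsilon$ for every $S$, then $n+1\ge\frac34\binom pk$.*

*Proof.* The functions $\chi_S=\prod_{j\in S}z_j$ are orthonormal for the uniform probability measure on $\{-1,1\}^p$. Let $U$ be spanned by the $c_l$ and the last coordinate of $g-u_L$. Since $e^{(k)}=2^{-k}\varepsilon\chi_S$, each $\chi_S$ lies within $1/2$ of $U$. Therefore

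$$
n+1\ge\dim U\ge\sum_S\|P_U\chi_S\|^2\ge\tfrac34\binom pk .\qquad∎
$$

This covers the bifidelity method with any kernel built from the fixed low-fidelity model, as well as nonadaptive collocation. For $p=40$ and $k=10$, these methods need more than $6\times10^8$ runs, whereas Algorithm 1 needs at most $441$. For $k=\lfloor p/2\rfloor$, the counts are exponential and quadratic in $p$, respectively.

The count $pr+1$ in Proposition 2.3 is sharp. To see this, take $\mathbb V=\mathbb R^r$, $\phi=1$ and $e^{(i)}=(1+q_i\cdot z)^{-1}$, where the $q_i$ are distinct, nonzero, and satisfy $\|q_i\|_1\le\frac12$. Suppose that

$$
\beta_0+\sum_{i=1}^r\frac{\beta_i\cdot z}{1+q_i\cdot z}=0 .
$$

Considering poles shows that $\beta_i\cdot z$ vanishes on the hyperplane $1+q_i\cdot z=0$. This hyperplane spans $\mathbb R^p$, so every $\beta_i$ is zero, and then so is $\beta_0$. Thus $w$ has $pr+1$ linearly independent coordinate functions, and $d_{pr}>0$. By Theorem 2.4, no deterministic nonintrusive method is exact with $pr$ runs on all nearby $r$-dimensional models.

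### 3.2 Heat transfer

Consider

$$
-\nabla\cdot(a\nabla u)=f\ \text{ in }D,\qquad u|_{\partial D}=0,\qquad a=\psi_0+\sum_{j=1}^pz_j\psi_j, \tag{3.1}
$$

on a bounded domain, with $z\in[-1,1]^p$ and $0<a_{\min}\le a\le a_{\max}$. Let $u_H$ be the exact solution, and put $\theta=z/\sqrt p$.

**Rough conductivity.** Take $u_L=0$, $\mathbb V=H_0^1$ with the gradient norm, $\mathbb Y=H^{-1}$, and $\phi=\|f\|_{H^{-1}}/a_{\max}$. Since $\sum_{j\ge1}|\psi_j|\le\psi_0\le a_{\max}$, the pointwise Cauchy–Schwarz inequality gives Assumption A with

$$
\kappa=\sqrt{p+2}\;a_{\max}/a_{\min}.
$$

Let $D$ be a square with quadrants $D_j$, and let $a=1+\vartheta\sum_{j=1}^4z_j\mathbf 1_{D_j}$ with $0<\vartheta<1$. Bachmayr and Cohen [12] prove that $d_m(u_H(Z))\le C\exp(-cm)$ in this case. Algorithm 1 therefore achieves $E_n\le C'\exp(-c'n)$ from solutions alone. The usual bound for polynomial approximation in four parameters is $C\exp(-cn^{1/4})$.

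**A coarse mesh.** Now let $D$ be a convex polytope of dimension at most three, with $f\in L^2$ and Lipschitz $\psi_j$. Let $u_L$ be the piecewise linear Galerkin solution on a quasi-uniform mesh of size $h$. Its $L^2$ error is $O(h^2)$. We equip the finite element space with the norm

$$
\|v\|_L^2=\|\nabla v\|_{L^2}^2+h^{-1}\sum_F\big\|[\partial_\nu v]\big\|_{L^2(F)}^2,
$$

where $[\partial_\nu v]$ is the jump of the normal derivative across an interior face $F$.

**Proposition 3.2.** *With $\mathbb V=L^2$ and $\phi=h^2(1,u_L,\theta\otimes u_L)$, where $u_L$ is measured in $\|\cdot\|_L$, Algorithm 1 satisfies*

$$
E_n\le Ch^2\exp(-cn^{1/p}), \tag{3.2}
$$

*with $C,c>0$ independent of $h$ and $n$. In contrast, there is a problem of this form with $p=2$ and uniform meshes for which every linear map $T$ satisfies*

$$
\sup_z\|u_H(z)-Tu_L(z)\|_{L^2}\ge c'h^2, \tag{3.3}
$$

*with $c'>0$ independent of $h$ and $T$. In particular, (3.3) holds for the method (2.1) with any number of snapshots.*

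*Proof.* We use standard finite element estimates [17]. Put $\mathbb Y=(H^2\cap H_0^1)'$ and

$$
\langle A(z)v,\chi\rangle=-\int_Dv\,\nabla\cdot(a\nabla\chi).
$$

By $H^2$ regularity and duality, $A(z)$ is uniformly invertible. Let $\eta=\chi-I_h\chi$ be the nodal interpolation error. Galerkin orthogonality gives

$$
\langle A(z)e,\chi\rangle=\int_Df\eta-\int_Da\nabla u_L\cdot\nabla\eta .
$$

We have $\|\eta\|_{L^2}\le Ch^2\|\chi\|_{H^2}$ and $\sum_F\|\eta\|_{L^2(F)}^2\le Ch^3\|\chi\|_{H^2}^2$. Integration by parts on each element shows that, for every finite element function $v$,

$$
\Big|\int_D\psi_j\nabla v\cdot\nabla\eta\Big|\le Ch^2\|v\|_L\|\chi\|_{H^2}.
$$

Thus (2.2) holds with $\|B\|\le C$. The scaled trace inequality also gives

$$
\|u_L\|_L\le C\big(\|u_H\|_{H^2}+h^{-1}\|\nabla e\|_{L^2}\big)\le C.
$$

After normalization, Assumption A holds with $\varepsilon=Ch^2$ and with $\kappa$ independent of $h$.

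The bounds $\|u_L\|_L\le C$ and $\|e\|_{L^2}\le Ch^2$ persist on a fixed complex neighborhood of $Z$ on which $\operatorname{Re}a\ge a_{\min}/2$. There $w$ is holomorphic and bounded by $Ch^2$. Truncating its tensor Chebyshev series gives $d_m\le Ch^2\exp(-cm^{1/p})$, and Theorem 2.2 yields (3.2).

For (3.3), take $D=(-1,1)$, $f=1$, a uniform mesh with a node at $0$, and

$$
a(x,z)=1+\tfrac12\big(z_1\cos\pi x+z_2\sin\pi|x|\big).
$$

Since $a$ is even, $\partial_xu_H=-x/a(x,z)$. On the cell with midpoint $x_i$, the average of $a$ is $a(x_i,\beta z)$, where $\beta=\sin(\pi h/2)/(\pi h/2)$. The Galerkin equations then give $\partial_xu_L=-x_i/a(x_i,\beta z)$ on that cell.

Let $\mu$ be the uniform probability measure on the circle $|z|=1$, and put $g(\beta)=(1-\beta^2/4)^{-1/2}$. For every $x$, we have $\int a(x,\beta z)^{-1}d\mu(z)=g(\beta)$. Writing $u_H(0)$ and $u_L(0)$ for the solutions at $z=0$, we obtain

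$$
\int u_H\,d\mu=g(1)u_H(0),\qquad \int u_L\,d\mu=g(\beta)u_L(0).
$$

Hence the error $\Delta=u_H-Tu_L$ satisfies

$$
\int\Delta\,d\mu-g(\beta)\Delta(0)=\big(g(1)-g(\beta)\big)u_H(0).
$$

Since $u_H(0)=(1-x^2)/2$ and $g(1)-g(\beta)\ge ch^2$, (3.3) follows. ∎

### 3.3 Kuramoto–Sivashinsky equation

As in [3], consider the periodic problem

$$
u_t+4u_{xxxx}+\alpha\big(u_{xx}+\tfrac12u_x^2\big)=0,\qquad 0\le t\le T,
$$

with a trigonometric polynomial as initial value and with $\alpha$ in a compact interval. Let $u_H$ be the exact solution. Let $u_L$ be the Fourier–Galerkin solution with cutoff $K$ and projection $P_K$, where $K$ is large enough to represent the initial value. Snapshots are whole trajectories. The discrepancy has zero initial value and solves

$$
e_t+4e_{xxxx}+\alpha e_{xx}+\alpha\big(u_L+\tfrac12e\big)_xe_x=-\tfrac\alpha2(I-P_K)(\partial_xu_L)^2 . \tag{3.4}
$$

Put $\mathbb H=H^1(0,T;L^2)\cap L^2(0,T;H^4)$ and $\mathbb Y=L^2(0,T;L^2)$. Let $\mathbb V\subset\mathbb H$ consist of the functions with zero initial value. The $L^2$ energy estimate for $u_x$, followed by linear parabolic regularity, bounds $u_H$ and $u_L$ in $\mathbb H$ uniformly in $K$ and $\alpha$.

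Since $\mathbb H\subset C([0,T];H^2)$, the functionals $q\mapsto q_x(x,t)$ are uniformly bounded on $\mathbb H$. For orthonormal $q_i$, this gives

$$
\Big|\sum_i\partial_xq_i\,\partial_x^jv_i\Big|^2\le C\sum_i|\partial_x^jv_i|^2,\qquad j=1,2 .
$$

Integrating, and using the same bound with the two factors exchanged, shows that $q\otimes v\mapsto q_xv_x$ is bounded from $\mathbb H\otimes\mathbb H$ to $L^2(0,T;H^1)$.

The left side of (3.4), with its coefficient frozen, is uniformly invertible from $\mathbb V$ to $\mathbb Y$. Also, $\|I-P_K\|_{H^1\to L^2}\le1/K$. In particular, $\|e\|_{\mathbb H}=O(1/K)$. Set

$$
\Theta(\alpha,v)=c_0\,\alpha\,\big(1,\ u_L+\tfrac12\bar v\big),\qquad \phi(\alpha)=K^{-1}\alpha\,u_L\otimes u_L,
$$

where $\bar v$ is the projection of $v$ onto the unit ball and $c_0$ normalizes $\Theta$.

For large $K$, Assumption A holds with $\varepsilon=O(1/K)$ and with $\kappa$ and $\Lambda$ independent of $K$. Theorem 2.5 therefore applies for all $K\ge K_0$. For each such fixed $K$, the implicit function theorem shows that $w$ is analytic in $\alpha$, so $E_n$ tends to zero exponentially. The threshold $K_0$ depends on $T$. We make no claim when the two trajectories have already decorrelated.

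## 4 Conclusion

Under Assumption A, the best accuracy obtainable from a low-fidelity model and a limited number of high-fidelity runs is governed by the widths of the lifted snapshots. Greedy Kriging with a physics-informed nugget attains this accuracy, up to stability constants and an iterated logarithm in the number of runs. In particular, the reduced basis rates for stable affine problems with a fixed number of parameters can be reached without access to the operators. Used within PhIK, the method supplies an ensemble whose error is controlled by a computable indicator.

The analysis needs full-state snapshots and known features. The lower bound concerns deterministic methods and allows perturbations that are not differential operators, so a method that exploits locality could do better. Partial snapshots, nonlinear models with a large low-fidelity defect, and numerical tests are left for future work.

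## Appendix A. Adaptive sampling

Put $\sigma_n=\sup_Z\rho_n$. This sequence is nonincreasing, and $\sigma_0=d_0$. If the algorithm stops, then $\sigma_n=E_n=0$ from that point on. The following lemma is a special case of an inequality in [9].

**Lemma A.1.** *If $\rho_n(z_{n+1})\ge\gamma\sigma_n$ at every step, where $\gamma>0$, then*

$$
\sigma_{N+2m}\le\sqrt2\,\gamma^{-1}\sqrt{\sigma_Nd_m},\qquad N\ge0,\ m\ge1 .
$$

*Proof.* Project $w_{N+1},\dots,w_{N+2m}$ onto the orthogonal complement of $w_1,\dots,w_N$. Let $s_1\ge\dots\ge s_{2m}$ be the singular values of the operator with these projected vectors as columns. Gram–Schmidt orthogonalization gives $\prod_js_j\ge(\gamma\sigma_{N+2m})^{2m}$. The column norms and the Eckart–Young theorem give

$$
\sum_{j\le m}s_j^2\le2m\sigma_N^2,\qquad\sum_{j>m}s_j^2\le2md_m^2 .
$$

Applying the arithmetic–geometric mean inequality to each group yields $\prod_js_j\le(2\sigma_Nd_m)^m$. ∎

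*Proof of Theorem 2.2.* By Theorem 2.1, $E_n\le\sqrt2\kappa\sigma_n$, and Lemma A.1 applies with $\gamma^{-1}=5\sqrt2\kappa$. Thus

$$
\sigma_{N+2m}\le\big(100\kappa^2d_m\,\sigma_N\big)^{1/2}. \tag{A.1}
$$

Iterating gives $\sigma_{2mi}\le(100\kappa^2d_m)^{1-2^{-i}}d_0^{2^{-i}}$, which proves (2.10). The exponential rate is the case $i=1$.

For the algebraic rate, put $b_j=2^{js}\sigma_{2^{j+1}}$ and $C_1=100\cdot4^s\kappa^2C_0$. Taking $N=2^{j+1}$ and $m=2^j$ in (A.1) gives $b_{j+1}\le\sqrt{C_1b_j}$. Since $b_0\le C_1$, we have $b_j\le C_1$ for all $j$. Monotonicity of $\sigma_n$ completes the proof. ∎

*Proof of Proposition 2.3.* For the first statement, approximate $w(z)$ in $V_m\oplus(\mathbb R^p\otimes V_m)\oplus F_l$, where $V_m$ and $F_l$ are nearly optimal subspaces for $e(Z)$ and $\phi(Z)$.

For the second, choose increasing orthogonal projections $P_i$ on $\mathbb P$ and $Q_i$ on $\mathbb V$, with $P_0=Q_0=0$ and ranks at most $2^{i+1}$, that approximate $\theta(Z)$ and $e(Z)$ within $C2^{-is}$. The projection

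$$
\sum_{i=1}^j(P_i-P_{i-1})\otimes Q_{j-i}
$$

has rank at most $j2^{j+2}$. Its squared error on $\theta\otimes e$ is

$$
\|(I-P_j)\theta\|^2\|e\|^2+\sum_{i=1}^j\|(P_i-P_{i-1})\theta\|^2\|(I-Q_{j-i})e\|^2\le C(j+1)2^{-2js}.
$$

Hence $d_m=O(m^{-s'})$ for every $s'<s$, and Theorem 2.2 applies.

For the third, let $V_r=\operatorname{span}e(Z)$. The set $w(Z)$ lies in the kernel of the restriction of $\mathcal L$ to $V_r\oplus(\mathbb R^p\otimes V_r)\oplus\operatorname{span}\{\phi\}$. This restriction has rank at least $r$, because $A(z)$ is injective. Its kernel therefore has dimension at most $pr+1$. By (2.6), each step adds a linearly independent lifted snapshot until $\hat s_n$ vanishes. ∎

## Appendix B. Proofs of Theorems 2.5 and 2.6

We use the notation from the proof of Theorem 2.1, with $R(c)$ defined by the true value $\theta=\Theta(z,e)$. Put $R_i=\|R(c^i)\|$ and $\rho=\rho_n(z)$.

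**Lemma B.1.** *Under the hypotheses of Theorem 2.5, for all $i\ge0$,*

$$
R_i\le2\varepsilon,\qquad 0.7R_i\le\Delta_i\le1.3R_i,\qquad R_{i+1}\le2.2\rho+\tfrac14R_i .
$$

*Proof.* We have $R_0=\|\phi\|\le\varepsilon$. Suppose that $R_i\le2\varepsilon$. Replacing $\theta$ by $\Theta(z,v^i)$ changes the middle component of $R(c)$ by $(\theta-\Theta(z,v^i))\otimes v_c$. By (2.3) and (2.8),

$$
\|\theta-\Theta(z,v^i)\|\le\Lambda\kappa R_i,\qquad \|v_c\|\le\kappa\big(\varepsilon+\|R(c)\|\big).
$$

Therefore, for every $c$,

$$
\big|J(c;v^i)^{1/2}-\|R(c)\|\big|\le0.1R_i+0.2\|R(c)\|. \tag{B.1}
$$

Taking $c=c^i$ gives the bounds on $\Delta_i$. Taking $c=c^{i+1}$ gives

$$
0.8R_{i+1}\le\min_cJ(c;v^i)^{1/2}+0.1R_i .
$$

The choice $c=0$ bounds the minimum by $\varepsilon$. Thus $R_{i+1}\le1.5\varepsilon$, which closes the induction. By (2.9) and (B.1), the choice $c=c^*$ bounds the minimum by $1.2\sqrt2\rho+0.1R_i$. This gives the last inequality. ∎

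*Proof of Theorem 2.5.* If the iteration never stops, then $\Delta_i\to0$. By Lemma B.1 and (2.8), $v^i\to e$ and $\rho=0$, so (2.13) holds.

If it stops at $i$, then $1.3R_{i+1}\ge\frac23\cdot0.7R_i$, so $R_{i+1}\ge0.35R_i$. Lemma B.1 now gives $R_i\le22\rho$, and hence $\hat s_n\le30\rho$. The other two bounds in (2.13) follow from (2.8) and $R_i\le\hat s_n/0.7$. Consequently $E_n\le45\kappa\sigma_n$, and Lemma A.1 applies with $\gamma^{-1}=240\kappa$. The proof of Theorem 2.2 carries over.

For the lower bound, let $\mathcal L'\in\mathcal N_t$ with $t\le1/(15\kappa)$. For $\|v\|\le3\kappa\varepsilon$, define $A'_vx=\mathcal L'(x,\Theta(z,v)\otimes x,0)$. Then

$$
\|A_v'-A(z)\|\le\sqrt2t+4\kappa\Lambda\varepsilon<\frac1{2\kappa},
$$

so $\|(A_v')^{-1}\|\le2\kappa$. The map $v\mapsto-(A_v')^{-1}\mathcal L'(0,0,\phi)$ sends the ball of radius $3\kappa\varepsilon$ into itself. By the resolvent identity, its Lipschitz constant is at most

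$$
2\kappa\cdot(1+t)\Lambda\cdot3\kappa\varepsilon\le0.64 .
$$

Thus $e'(z)$ exists and is unique in this ball.

For the perturbations in the proof of Theorem 2.4, uniqueness shows that the snapshots are unchanged. Writing $w'$ for the lifted perturbed solution at $z$, we have

$$
\tfrac t2\rho_m(z)=\|\mathcal L'(w-w')\|\le(1+t)\big(\sqrt2+\Lambda\kappa\varepsilon\big)\|e-e'\|\le2\|e-e'\| .
$$

The rest of that proof applies, with (2.13) in place of (2.6). ∎

*Proof of Theorem 2.6.* Put $\tilde w(z)=(\tilde e,\theta\otimes\tilde e,\phi,\lambda\mathbf 1_z)$. For any set $S\subset Z$ of at most $n+1$ points, define

$$
\tilde{\mathcal L}(x,\beta)=\mathcal Lx-\lambda^{-1}\sum_{z\in S}\beta(z)A(z)\big(\tilde e(z)-e(z)\big),\qquad x\in\mathbb X,\ \beta\in\ell^2(Z).
$$

The second block has norm at most $\sqrt2\,\delta\sqrt{n+1}/\lambda=\sqrt2$, so $\|\tilde{\mathcal L}\|\le\sqrt3$. Moreover, $\tilde{\mathcal L}\tilde w=0$ on $S$.

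The proof of Theorem 2.1 uses the constraint only at the nodes and at the prediction point. It therefore applies to the inexact data up to step $n$, with $\sqrt3\kappa$ in place of $\kappa$. Also,

$$
d_m(\tilde w(Z))\le d_m+\sqrt2\delta+\lambda\le d_m+2\lambda .
$$

The proof of (2.10) now bounds the distance from $\hat u_n$ to $u_L+\tilde e$. Adding $\delta$ gives the result. ∎
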